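\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Iin}{I_{\rm in}}
\newcommand{\Iout}{I_{\rm out}}
\newcommand{\Sout}{S_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Global Linear Convergence of the Local Solver\\ in Distributed Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local problem in the distributed computation of the Geometric Median Subspace, where a node minimizes a smoothed sum of norms plus a linear term. Huroyan and Lerman proved that an iteratively reweighted least squares solver for this problem converges $r$-linearly if the data satisfies a two-subspaces criterion and the linear term is small. We remove both assumptions: for any full-rank data and any starting point, the same solver converges $r$-linearly if and only if a minimizer exists. We also prove that every iteration multiplies the optimality gap by at most the cosine of an explicit angle. For a high-dimensional model of noisy inliers and isotropic outliers, we bound this cosine by $\min(\theta,\theta^{-1/2})+o(1)$, where $\theta$ is the ratio of outliers per dimension to inliers per dimension. The bound holds from the first iteration and is uniform in the regularization parameter. For $\theta<1$ it is the best such bound. Finally, we show that the outer distributed algorithm converges linearly with a fixed step-size.
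\end{abstract}

\section{Introduction}

Robust Subspace Recovery (RSR) seeks a low-dimensional subspace that fits the inliers of a dataset in spite of its outliers. The Geometric Median Subspace (GMS) of Zhang and Lerman \cite{ZL} is a convex formulation of this task. Huroyan and Lerman \cite{HL} adapted it to data stored across a network by Consensus-Based Gradient Ascent (CBGA). In their algorithm, CBGA-GMS, each node repeatedly solves a GMS problem with an added linear term by Iteratively Reweighted Least Squares (IRLS). Their main theorem states that this local solver converges $r$-linearly, provided that the local data is not contained in two hyperplanes and the linear term is small. It does not quantify the rate. In particular, it leaves open how the rate depends on the dimension and on the regularization parameter $\delta$, whose default value is $10^{-10}$.

The analyses in \cite{HL,ZL} rest on the asymptotic theory of Chan and Mulet \cite{CM}. For smoothed sums of norms, Beck \cite{Beck} obtained nonasymptotic sublinear bounds by viewing IRLS as alternating minimization. Quantitative linear rates are known for IRLS with decreasing smoothing under null space or range space conditions. A local rate for sparse recovery appears in \cite{DDFG}, and global rates were later proved for basis pursuit \cite{KMS21}, robust regression \cite{PKV} and nuclear norm minimization \cite{KMS26}. The global factors in these works depend on the size of the problem, and for inexact models they describe the decay down to the level of the model error. In RSR, Lerman, Li, Maunu and Zhang \cite{LLMZ} proved global linear convergence of the Fast Median Subspace algorithm with dynamic smoothing and noiseless inliers. For Tyler's M-estimator on elliptical data, linear convergence was derived from expansion properties of random frames in \cite{FM,LR}. These linear rates concern other objectives, and we know of no later improvement of the theorem of \cite{HL} itself.

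This work strengthens that theorem in three ways, without changing the solver. First, we bound the contraction of the optimality gap in a single iteration by the cosine of an angle between two subspaces. The bound holds at every point, for every $\delta$, and with no recovery condition. Second, we replace both assumptions of \cite{HL} by the existence of a minimizer, which is also necessary. Third, we estimate the cosine along the whole trajectory for a standard inlier-outlier model. The resulting rate is free of $\delta$, it persists with noise all the way to the exact minimizer, and its leading constant is optimal when the inliers dominate.

We proceed in the following order: \S\ref{sec:review} recalls the local problem and the theorem of \cite{HL}; \S\ref{sec:main} states our three theorems; and \S\ref{sec:cbga} describes their consequences for CBGA-GMS. Appendix~\ref{sec:proofs} contains the proofs.

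\section{Review of the Local Problem of Distributed GMS}
\label{sec:review}

Let $\bbH$ and $\bbH_0$ denote the sets of symmetric $D\times D$ matrices with trace $1$ and trace $0$, where $D\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $\delta>0$, the matrix $A$ is symmetric, and the dataset $\cX=\{x_i\}_{i=1}^N$ spans $\bbR^D$. For $P\in\bbH$ and $s\in[\delta,\infty)^N$, let
\[
H(P,s)=\sum_{i=1}^N\left(\frac{\|Px_i\|^2}{2s_i}+\frac{s_i}{2}\right)+\tr(AP),
\qquad
G(P)=\min_{s\in[\delta,\infty)^N}H(P,s).
\]
The minimum is attained at $s_i(P)=\max(\|Px_i\|,\delta)$. Thus $G(P)=F(P)+\tr(AP)$, where $F$ is the regularized GMS objective. The function $F$ is convex, its derivative at $P$ in the direction $E$ is $\sum_i\ip{Px_i}{Ex_i}/s_i(P)$, and its gradient is bounded and Lipschitz. The \emph{local problem} is to minimize $G$ over $\bbH$.

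In CBGA-GMS, node $k$ of a connected network of $K\ge2$ nodes holds a dataset $\cX_k$ with objective $F_k$. In round $n$ it computes a minimizer $Q_k^n$ of its local problem with $A=A_k^n$. Starting from $A_k^0=0$, it uses a step-size $\mu$ and its set of neighbors $\mathcal N_k$ to update
\begin{equation}
\label{eq:cbga}
A_k^{n+1}=A_k^n+\mu\sum_{j\in\mathcal N_k}(Q_k^n-Q_j^n).
\end{equation}

The \emph{local solver} \cite[Algorithm 1]{HL} is the iteration $Q^{t+1}=T(Q^t)$, where $T(Q)$ minimizes the strictly convex quadratic $H(\cdot,s(Q))$ over $\bbH$. Equivalently, $T(Q)$ is the solution $P$ of the Lyapunov equation
\begin{equation}
\label{eq:lyap}
\tfrac12\bigl(P\Sigma(Q)+\Sigma(Q)P\bigr)=cI-A,
\qquad
\Sigma(Q)=\sum_{i=1}^N\frac{x_ix_i^T}{s_i(Q)},
\end{equation}
with $c\in\bbR$ determined by $\tr P=1$. The map $T$ is continuous. Its fixed points are exactly the minimizers of $G$, since $G$ and $H(\cdot,s(Q))$ have the same derivative at $Q$. Let $\ip{E}{Z}_Q=\tr(E\Sigma(Q)Z)$, so that $\|E\|_Q^2=\sum_i\|Ex_i\|^2/s_i(Q)$. Then
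\begin{equation}
\label{eq:descent}
G(Q)-G(T(Q))\ge H(Q,s(Q))-H(T(Q),s(Q))=\tfrac12\|Q-T(Q)\|_Q^2.
\end{equation}

A dataset satisfies the \emph{two-subspaces criterion} \cite{ZL} if it is not contained in a union of two proper subspaces. Theorem 1 of \cite{HL} assumes this criterion, a positive definite $Q^0$, $\tr A=0$ and
\begin{equation}
\label{eq:old}
\|A\|\le\frac{1}{2\tr(M^{-1})},
\qquad\text{where }
M=\sum_{i=1}^N\frac{x_ix_i^T}{\max(\|x_i\|,\delta)}.
\end{equation}
It concludes that $Q^t$ converges $r$-linearly to the unique minimizer, meaning that the error is bounded by a geometrically decaying sequence.

\section{Convergence of the Local Solver}
\label{sec:main}

We bound the progress of one iteration in \S\ref{sec:step}, characterize convergence in \S\ref{sec:iff} and compute the rate for an inlier-outlier model in \S\ref{sec:model}.

\subsection{The Contraction Factor of One Iteration}
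\label{sec:step}

Assume that $G$ has a minimizer $Q^*$ in $\bbH$. Define the optimality gap $e(Q)=G(Q)-G(Q^*)$ and the vectors $y_i=Q^*x_i/s_i(Q^*)$, which satisfy $\|y_i\|\le1$. For $Q\in\bbH$, let
\[
\kappa(Q)=\max_{E\in\bbH_0,\ \|E\|_Q=1}\left(\sum_{i=1}^N\frac{\ip{y_i}{Ex_i}^2}{s_i(Q)}\right)^{1/2}\in[0,1].
\]
This number is the cosine of the smallest angle between two spaces of $N$-tuples of vectors in $\bbR^{D+1}$, with respect to the weights $1/s_i(Q)$. The first consists of the tuples $(Ex_i,0)_i$ with $E\in\bbH_0$. The second consists of the tuples whose $i$th entry is a multiple of $(y_i,\sqrt{1-\|y_i\|^2})$. The following theorem is proved in \S\ref{sec:proofstep}.

\begin{theorem}
\label{th:step}
If $Q^*$ minimizes $G$ over $\bbH$, then every $Q\in\bbH$ satisfies
\begin{equation}
\label{eq:cos}
e(T(Q))\le\kappa(Q)\,e(Q)
\end{equation}
and
\begin{equation}
\label{eq:growth}
\bigl(1-\kappa(Q)^2\bigr)\|Q-Q^*\|_Q^2\le2e(Q).
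\end{equation}
If $\cX$ satisfies the two-subspaces criterion, then $\kappa(Q)<1$ for all $Q\in\bbH$ and $Q^*$ is the only minimizer.
\end{theorem}

A bound based on smoothness and strong convexity deteriorates when some weights reach $1/\delta$, as they do when a subspace is recovered. In $\kappa(Q)$ the same weights appear in the sum and in the normalization, so large weights need not slow the iteration.

\subsection{A Necessary and Sufficient Condition}
\label{sec:iff}

The next theorem, proved in \S\ref{sec:proofiff}, allows $\kappa=1$. The set of minimizers may be unbounded and the iterates may be indefinite.

\begin{theorem}
\label{th:iff}
Let $\cX$ span $\bbR^D$, and let the symmetric matrix $A$, the parameter $\delta>0$ and the starting point $Q^0\in\bbH$ be arbitrary. If $G$ has a minimizer in $\bbH$, then there are a minimizer $Q^\infty$ and constants $q\in(0,1)$ and $B$ such that
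\[
e(Q^{t+1})\le q\,e(Q^t)
\quad\text{and}\quad
\|Q^t-Q^\infty\|_F\le Bq^{t/2}
\quad\text{for all }t\ge0.
\]
If $G$ has no minimizer in $\bbH$, then $\|Q^t\|_F\to\infty$.
\end{theorem}

To recover Theorem 1 of \cite{HL}, let $|Q|=(Q^2)^{1/2}$ and note that $\|Qx\|\ge x^T|Q|x/\max(\|x\|,\delta)$. Hence
\[
G(Q)\ge\bigl(\lambda_{\min}(M)-\|A\|\bigr)\tr|Q|,
\]
and a minimizer exists whenever $\|A\|<\lambda_{\min}(M)$. This simple sufficient condition is already weaker than \eqref{eq:old}, by a factor of $2D$ when $M$ is a multiple of $I$. Uniqueness under the two-subspaces criterion is part of Theorem~\ref{th:step}.

\subsection{The Rate under an Inlier-Outlier Model}
\label{sec:model}

The constants in Theorem~\ref{th:iff} may depend on all of its inputs, including $\delta$. We obtain explicit ones for a spherical and noisy version of the haystack model \cite{LMTZ}. Fix a subspace $L$ of dimension $1\le d<D$, with orthoprojector $P_L$. The $N_0$ outliers $x_i$, $i\in\Iout$, are uniform on the unit sphere of $\bbR^D$. The $N_1$ inliers are $x_i=u_i+\sigma v_i$, $i\in\Iin$, where $u_i$ and $v_i$ are uniform on the unit spheres of $L$ and $L^\perp$. The outliers and all the $u_i$ and $v_i$ are independent. Let
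\[
N=N_0+N_1,\qquad\theta=\frac{N_0/D}{N_1/d}.
\]

\begin{theorem}
\label{th:model}
There are absolute constants $\eta_0,C>0$ with the following property. Assume that $0<\eta\le\eta_0$ and
\begin{equation}
\label{eq:size}
\left(\frac dD+\frac D{N_0}+\frac d{N_1}\right)\log N\le\eta^2.
\end{equation}
Let $Q^0=I/D$ and $q=\min(\theta,\theta^{-1/2})+C\eta$. With probability at least $1-C/N$, the statements below hold simultaneously for all
\begin{equation}
\label{eq:range}
0<\delta\le\frac1{2D},\qquad
0\le\sigma\le\min\left(1,\frac{\eta^2N_0}{N_1}\right),\qquad
\|A\|\le\frac{\eta N_0}{D}.
\end{equation}
\begin{enumerate}
\item[(i)] The iterates converge to a minimizer $Q^*$, and $e(Q^0)\le CN/D$. If $q<1$, then for all $t\ge0$
\[
e(Q^{t+1})\le q\,e(Q^t)
\quad\text{and}\quad
\frac{\|Q^t-Q^*\|_F^2}{\|Q^*\|_F^2}\le\frac{CN}{(1-q)N_0}\,q^t.
\]
\item[(ii)] If $\sigma=0$, $\theta<1$ and $q<1$, then for all $t\ge0$
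\[
e(Q^t)\ge\frac{(1-q)N_1}{2}\left(\frac{1-\theta}{4D}\bigl((1-C\eta)\theta\bigr)^t-\delta\right).
\]
\item[(iii)] Replace the inliers by any finite set of points of norm at most $1$ that spans $L$; it may depend on the outliers. Let $\lambda_d$ be the $d$th largest eigenvalue of $\sum_{i\in\Iin}x_ix_i^T$ and let $\hat\theta=N_0/(D\lambda_d)$. Then the iterates converge to a minimizer, and $e(Q^{t+1})\le(\hat\theta+C\eta)\,e(Q^t)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The proof appears in \S\ref{sec:proofmodel}. Letting $\delta\to0$ in (ii) shows that no factor below $(1-C\eta)\theta$ is valid for all $\delta$. Thus, for $\theta<1$, the best factor that is uniform over \eqref{eq:range} equals $\theta+O(\eta)$. Since (i) is obtained by proving $\kappa(Q^t)\le q$, it also follows that $\kappa(Q)$ in \eqref{eq:cos} cannot be multiplied by a constant smaller than $1$. In this model \eqref{eq:old} allows only $\|A\|=O(N_0/D^2)$, so for fixed $\eta$ the range in \eqref{eq:range} is larger by a factor of order $D$.

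Theorem~\ref{th:model} is limited to isotropic outliers and to $d\log N\ll D$. It gives no uniform rate when $\theta$ is within $O(\eta)$ of $1$, and we do not claim that $\theta^{-1/2}$ is optimal for $\theta>1$.

\section{Consequences for CBGA-GMS}
\label{sec:cbga}

\subsection{Convergence with a Fixed Step-Size}

To keep \eqref{eq:old} valid for $n$ rounds, the analysis in \cite{HL} takes a step-size proportional to $1/n$. It therefore covers only finitely many rounds for a given step-size. Theorems~\ref{th:step} and~\ref{th:iff} remove this restriction, as we show in \S\ref{sec:proofcor}.

\begin{corollary}
\label{cor:cbga}
Assume that each $\cX_k$ satisfies the two-subspaces criterion and that the local problems are solved exactly. There is $\mu_0>0$, depending on the data, the network and $\delta$, such that the following holds for $0<\mu\le\mu_0$. In every round of \eqref{eq:cbga}, each local problem has a unique minimizer and the local solver converges to it $r$-linearly. Moreover, as $n\to\infty$, each $Q_k^n$ converges $r$-linearly to the minimizer of $\sum_kF_k$ over $\bbH$.
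\end{corollary}

\subsection{Time Complexity}

One iteration of \eqref{eq:lyap} costs $O(ND^2)$ operations \cite{HL}. In the setting of Theorem~\ref{th:model}(i), the local solver thus reaches relative error $\epsilon\in(0,1/2)$ within
\[
O\left(\frac{ND^2}{1-q}\,\log\frac{N}{(1-q)N_0\,\epsilon}\right)
\]
operations. This count involves neither $\delta$ nor $\sigma$.

\appendix

\section{Supplementary Details}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:step}}
\label{sec:proofstep}

As in \cite{Beck,DDFG}, we treat $s$ as a free variable. The main point is to estimate $G(T(Q))$ by evaluating $H$ at a suitable point of the segment between $s(Q^*)$ and $s(Q)$.

\subsubsection{Preliminary Lemma}

Write $s^*=s(Q^*)$. Since $\|y_i\|<1$ implies $s_i^*=\delta$, we have
\begin{equation}
\label{eq:compl}
(s_i^*-\delta)(1-\|y_i\|^2)=0\quad\text{for all }i.
\end{equation}

\begin{lemma}
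\label{lem:id}
For all $P\in\bbH$ and $s\in[\delta,\infty)^N$,
\[
2\bigl(H(P,s)-G(Q^*)\bigr)=\sum_{i=1}^N\left(\frac{\|Px_i-s_iy_i\|^2}{s_i}+(s_i-\delta)(1-\|y_i\|^2)\right).
\]
\end{lemma}

\begin{proof}
After expanding the squares, the right side becomes
\[
2H(P,s)-2\Bigl(\tr(AP)+\sum_i\ip{y_i}{Px_i}\Bigr)-\delta\sum_i(1-\|y_i\|^2).
\]
The middle term is constant on $\bbH$, because the derivative of $G$ at $Q^*$ vanishes on $\bbH_0$. The two sides of the identity thus differ by a constant. By \eqref{eq:compl}, both vanish at $(Q^*,s^*)$.
\end{proof}

\subsubsection{Conclusion of Theorem \ref{th:step}}

Fix $Q\in\bbH$. Let $s=s(Q)$, $\tau=s-s^*$, $\kappa=\kappa(Q)$, $E=Q-Q^*$ and $E^+=T(Q)-Q^*$. Set $r=\|E\|_Q$ and $p=\|E^+\|_Q$, and define $\ell$ and $b\ge0$ by
\[
\ell(Z)=\sum_i\frac{\tau_i\ip{y_i}{Zx_i}}{s_i},
\qquad
b^2=\sum_i\left(\frac{\tau_i^2\|y_i\|^2}{s_i}+(s_i-\delta)(1-\|y_i\|^2)\right).
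\]

\textit{Step 1:} \textbf{Interpolation of the weights.} For $0<\lambda\le1$, let $s^\lambda=s^*+\lambda\tau$. Then $s_i^\lambda\ge\delta$ and $s_i^\lambda\ge\lambda s_i$. By \eqref{eq:compl},
\[
(s_i^\lambda-\delta)(1-\|y_i\|^2)=\lambda(s_i-\delta)(1-\|y_i\|^2).
\]
For $Z\in\bbH_0$ we also have $(Q^*+Z)x_i-s_i^\lambda y_i=Zx_i-\lambda\tau_iy_i$. Lemma~\ref{lem:id} therefore gives
\begin{equation}
\label{eq:interp}
2\bigl(H(Q^*+Z,s^\lambda)-G(Q^*)\bigr)\le\lambda^{-1}\|Z\|_Q^2-2\ell(Z)+\lambda b^2,
\end{equation}
with equality when $\lambda=1$. In particular, $E^+$ minimizes $\|Z\|_Q^2-2\ell(Z)$ over $\bbH_0$. Hence
\begin{equation}
\label{eq:riesz}
\ell(Z)=\ip{E^+}{Z}_Q\quad\text{for all }Z\in\bbH_0.
\end{equation}

\textit{Step 2:} \textbf{Comparison of $p$, $b$ and $r$.} We check term by term that
\[
\sum_i\tau_i^2/s_i\le b^2\le r^2.
\]
If $\|y_i\|=1$, the $i$th term of $b^2$ is $\tau_i^2/s_i$, and $|\tau_i|\le\|Ex_i\|$. If $\|y_i\|<1$, then $\tau_i=s_i-\delta\ge0$ and the $i$th term is
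\[
\bigl(\tau_i^2+\tau_i\delta(1-\|y_i\|^2)\bigr)/s_i.
\]
It is at least $\tau_i^2/s_i$, and it vanishes if $\tau_i=0$. If $\tau_i>0$, then $\|Qx_i\|=s_i$ and thus $\|Ex_i\|\ge\tau_i+\delta(1-\|y_i\|)$. Squaring and using $2(1-\|y_i\|)\ge1-\|y_i\|^2$ bounds the term by $\|Ex_i\|^2/s_i$, as required.

By \eqref{eq:riesz} and the Cauchy--Schwarz inequality, $p^2=\ell(E^+)\le b\kappa p$. Consequently,
\begin{equation}
\label{eq:order}
p\le\kappa b\le b\le r.
\end{equation}

\textit{Step 3:} \textbf{The two gaps.} The equality case of \eqref{eq:interp} with $Z=E$, together with \eqref{eq:riesz}, gives
\[
2e(Q)\ge r^2-2rp+b^2.
\]
By \eqref{eq:order}, the right side is at least $r^2-2\kappa rb+b^2\ge(1-\kappa^2)r^2$, which proves \eqref{eq:growth}. The same right side is increasing in $r$ for $r\ge p$. Replacing $r$ by $b$ yields
\begin{equation}
\label{eq:gap1}
e(Q)\ge b(b-p).
\end{equation}
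If $p=0$, then $T(Q)=Q^*$ and \eqref{eq:cos} is trivial. Otherwise, apply \eqref{eq:interp} with $Z=E^+$ and $\lambda=p/b$. Since $G\le H(\cdot,s^\lambda)$, we obtain
\begin{equation}
\label{eq:gap2}
e(T(Q))\le p(b-p).
\end{equation}
Thus $e(T(Q))\le(p/b)\,e(Q)\le\kappa\,e(Q)$, which is \eqref{eq:cos}.

We record one more consequence. By \eqref{eq:order} and \eqref{eq:gap2}, $e(T(Q))\le r^2(1-p/b)$. Multiplying by $e(Q)$ and using $e(T(Q))\le(p/b)\,e(Q)$ gives
\begin{equation}
\label{eq:product}
e(Q)\,e(T(Q))\le\|Q-Q^*\|_Q^2\,\bigl(e(Q)-e(T(Q))\bigr).
\end{equation}
This inequality also holds when $p=0$, and it holds for every choice of the minimizer $Q^*$.

\textit{Step 4:} \textbf{The two-subspaces criterion.} This step parallels the strict convexity result of \cite[Theorem 2]{ZL}. Suppose that $\kappa(Q)=1$. Then some nonzero $Z\in\bbH_0$ satisfies $|\ip{y_i}{Zx_i}|=\|Zx_i\|$ for all $i$, so $Zx_i=c_iQ^*x_i$ for some scalars $c_i$. Choose $j$ with $Q^*x_j\ne0$. The symmetry of $Z$ and $Q^*$ implies that $(c_i-c_j)\ip{x_i}{Q^*x_j}=0$. Hence
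\[
\cX\subset(Q^*x_j)^\perp\cup\ker(Z-c_jQ^*).
\]
Since $Z\ne0$, $\tr Z=0$ and $\tr Q^*=1$, we have $Z\ne c_jQ^*$. Both subspaces are therefore proper and the criterion fails. Under the criterion we thus have $\kappa<1$ on $\bbH$, and uniqueness follows from \eqref{eq:growth}. \qed

\subsection{Proof of Theorem \ref{th:iff}}
\label{sec:proofiff}

We use an error bound in the manner of Luo and Tseng \cite{LT}, and the telescoping of $\sqrt{e}$ that is familiar from \L ojasiewicz-type arguments \cite{AB}. Since the iterates are not known to be bounded, we track how each estimate grows with $\|Q\|_F$. In Steps 1--3 a minimizer $Q^*$ exists, and $C_1,C_2,\dots$ are positive constants independent of $Q$. Since $\|Q\|_F\ge D^{-1/2}$ on $\bbH$ and $\cX$ spans $\bbR^D$,
\begin{equation}
\label{eq:norms}
\delta\le s_i(Q)\le C_1\|Q\|_F,
\qquad
\frac{\|Z\|_F^2}{C_2\|Q\|_F}\le\|Z\|_Q^2\le C_2\|Z\|_F^2.
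\end{equation}

\textit{Step 1:} \textbf{A global error bound.} Consider the polyhedron of pairs $(P,s)\in\bbH\times[\delta,\infty)^N$ such that $Px_i=s_iy_i$ for all $i$, and $s_i=\delta$ whenever $\|y_i\|<1$. It contains $(Q^*,s^*)$. By Lemma~\ref{lem:id}, the first component of each of its points minimizes $G$.

Hoffman's theorem \cite{Hoffman} states that the distance to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the norm of the constraint violations. Applied at $(Q,s(Q))$, it gives a minimizer $\bar Q$ with
\[
\|Q-\bar Q\|_F^2\le C_3\Bigl(\sum_i\|Qx_i-s_i(Q)y_i\|^2+\sum_{i:\|y_i\|<1}(s_i(Q)-\delta)^2\Bigr)\le C_4\|Q\|_F\,e(Q).
\]
The last inequality follows from Lemma~\ref{lem:id} and $s_i(Q)\le C_1\|Q\|_F$.

\textit{Step 2:} \textbf{Boundedness of the iterates.} Write $e_t=e(Q^t)$ and suppose that $e_t>0$. Apply \eqref{eq:product} with the minimizer $\bar Q$ of Step 1, and use \eqref{eq:norms}. This gives $e_{t+1}\le C_2C_4\|Q^t\|_F(e_t-e_{t+1})$, and therefore
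\begin{equation}
\label{eq:decay}
e_t\le C_5\|Q^t\|_F\,(e_t-e_{t+1}).
\end{equation}
By \eqref{eq:descent} and \eqref{eq:norms}, we also have $\|Q^{t+1}-Q^t\|_F^2\le2C_2\|Q^t\|_F(e_t-e_{t+1})$. Multiply these two inequalities, take square roots and use $e_t-e_{t+1}\le2\sqrt{e_t}(\sqrt{e_t}-\sqrt{e_{t+1}})$. The result is
\begin{equation}
\label{eq:length}
\|Q^{t+1}-Q^t\|_F\le C_6\|Q^t\|_F\bigl(\sqrt{e_t}-\sqrt{e_{t+1}}\bigr).
\end{equation}
If $e_t=0$, then $Q^{t+1}=Q^t$, so \eqref{eq:decay} and \eqref{eq:length} still hold. It follows that
\[
\log\|Q^{t+1}\|_F-\log\|Q^t\|_F\le C_6\bigl(\sqrt{e_t}-\sqrt{e_{t+1}}\bigr).
\]
Summing over $t$ gives $\|Q^t\|_F\le B_0:=\|Q^0\|_F\exp(C_6\sqrt{e_0})$.

\textit{Step 3:} \textbf{Linear convergence.} By \eqref{eq:decay}, $e_{t+1}\le qe_t$ with $q=\max(1/2,\,1-1/(C_5B_0))$. By \eqref{eq:length},
\[
\sum_{j\ge t}\|Q^{j+1}-Q^j\|_F\le C_6B_0\sqrt{e_t}\le C_6B_0\sqrt{e_0}\,q^{t/2}.
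\]
Thus $Q^t$ converges at the stated rate. Its limit is a minimizer because $e_t\to0$.

\textit{Step 4:} \textbf{The converse.} If $\|Q^t\|_F$ does not tend to infinity, a subsequence converges to some $\hat Q$. The nonincreasing sequence $G(Q^t)$ then converges to $G(\hat Q)$, and the continuity of $T$ gives $G(T(\hat Q))=G(\hat Q)$. By \eqref{eq:descent}, $\hat Q$ is a fixed point and hence a minimizer. \qed

\subsection{Proof of Theorem \ref{th:model}}
\label{sec:proofmodel}

We show that the weights remain nearly constant within each of the two groups of points, although the ratio between the groups may become arbitrarily large. We then bound $\kappa$ for such weights. Below, $C$ denotes absolute constants that may change from line to line, and $O(\xi)$ denotes a scalar, vector or matrix of norm at most $C\xi$. For small $\eta_0$, \eqref{eq:size} implies that $D\le N$ and $d\le\eta^2D$.

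\subsubsection{Preliminary Lemmas}

Part (a) of the first lemma is a variant of the $\infty$-expansion property of Lau and Ramachandran \cite{LR}. Part (b) is a quantum expansion property of the kind used by Franks and Moitra \cite{FM}.

\begin{lemma}
\label{lem:random}
Under \eqref{eq:size}, the following hold with probability at least $1-C/N$.
\begin{enumerate}
\item[(a)] Let $z_1,\dots,z_J$ be either the outliers, in dimension $n=D$, or the vectors $u_i$, viewed in $L$ with $n=d$. For all $\epsilon\in[0,1]$ and all weights $w_i\in[1-\epsilon,1+\epsilon]$, there is a scalar $\omega$ with
\[
|\omega-1|\le\epsilon+C\eta,
\qquad
\Bigl\|\frac nJ\sum_iw_iz_iz_i^T-\omega I\Bigr\|\le\frac23\epsilon+C\eta.
\]
\item[(b)] $\frac D{N_0}\sum_{i\in\Iout}(x_i^TEx_i)^2\le C\eta^2\|E\|_F^2$ for all $E\in\bbH_0$.
\item[(c)] $\frac d{N_1}\sum_{i\in\Iin}(v_i^TEu_i)^2\le C\eta^2\|EP_L\|_F^2$ for all $E\in\bbH_0$.
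\item[(d)] $\|\sum_{i\in\Iin}v_iv_i^T\|\le C(N_1/D+\log N)$, and $\|P_Lx_i\|\le C\eta$ for all $i\in\Iout$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_i$ be independent random vectors of norm at most $1$ in a Euclidean space of dimension at most $N^2$, with $\sum_i\bbE\zeta_i\zeta_i^T=\nu I$. By the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp},
\[
\Pr\Bigl(\Bigl\|\sum_i\zeta_i\zeta_i^T-\nu I\Bigr\|\ge\xi\Bigr)\le2N^2\exp\Bigl(-\frac{\xi^2}{2\nu+2\xi/3}\Bigr).
\]
The deviation is thus at most $C(\sqrt{\nu\log N}+\log N)$ with probability at least $1-2/N$. We apply this to five families, where $x_i$ ranges over the outliers:
\[
\begin{array}{c|ccccc}
\zeta_i&x_i&u_i&v_i&x_ix_i^T-I/D&v_iu_i^T\\ \hline
\text{space}&\bbR^D&L&L^\perp&\bbH_0&L^\perp\otimes L\\
\nu&\frac{N_0}D&\frac{N_1}d&\frac{N_1}{D-d}&\frac{2N_0}{D(D+2)}&\frac{N_1}{d(D-d)}
\end{array}
\]
With \eqref{eq:size}, this proves (b), (c), the first half of (d) and, for both families in (a),
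\begin{equation}
\label{eq:cov}
\frac nJ\sum_iz_iz_i^T=I+O(\eta).
\end{equation}
Concentration of Lipschitz functions on the sphere \cite[Chapter 5]{Vershynin} and a union bound give $\|P_Lx_i\|\le\sqrt{d/D}+C\sqrt{(\log N)/D}$ for all outliers, with probability at least $1-1/N$. This completes (d).

For $n=1$, part (a) is immediate. For $n\ge2$ and orthonormal vectors $f,g$, let
\[
\Psi(f,g)=\frac nJ\sum_i|\ip{z_i}f\ip{z_i}g|.
\]
Writing a standard Gaussian vector as its norm times its direction shows that $\bbE\Psi(f,g)=2/\pi$. The variables $n|\ip{z_i}f\ip{z_i}g|$ have subexponential norm at most $C$. By the scalar Bernstein inequality \cite[Chapter 2]{Vershynin}, $\Psi(f,g)>2/\pi+0.01$ has probability at most $2e^{-J/C}$. Take a union bound over a $10^{-3}$-net of the orthonormal pairs with at most $e^{Cn}$ elements. Since $J\ge\eta^{-2}n\log N$, the total failure probability is at most $2/N$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality, $\Psi$ is $2$-Lipschitz in each unit argument. Hence $\Psi\le2/\pi+0.014<2/3$ on all orthonormal pairs.

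Now let $W=\frac nJ\sum_iw_iz_iz_i^T$, and let $f',g'$ be orthonormal eigenvectors for its largest and smallest eigenvalues. For $f=(f'+g')/\sqrt2$ and $g=(f'-g')/\sqrt2$ we have $\ip z{f'}^2-\ip z{g'}^2=2\ip zf\ip zg$. Writing $w_i=1+(w_i-1)$ and using \eqref{eq:cov}, we get
\[
\lambda_{\max}(W)-\lambda_{\min}(W)\le C\eta+2\epsilon\Psi(f,g)\le C\eta+\tfrac43\epsilon.
\]
Take $\omega$ to be the midpoint of these two eigenvalues. The bound on $|\omega-1|$ follows from \eqref{eq:cov}.
\end{proof}

From now on we assume the conclusions of Lemma~\ref{lem:random}, which do not involve $\delta$, $\sigma$ or $A$, and we fix parameters satisfying \eqref{eq:range}. For $Q\in\bbH$, define
\[
w_i=\frac1{Ds_i(Q)}=\frac1{\max(\|DQx_i\|,D\delta)},
\qquad
S=\frac{\Sigma(Q)}{N_0}=\frac D{N_0}\sum_{i=1}^Nw_ix_ix_i^T,
\]
\[
\Sout=\frac D{N_0}\sum_{i\in\Iout}w_ix_ix_i^T,\qquad
U=\frac D{N_0}\sum_{i\in\Iin}w_iu_iu_i^T,\qquad
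V=\frac{D\sigma^2}{N_0}\sum_{i\in\Iin}w_iv_iv_i^T.
\]
The next definition uses absolute constants $1\le K_0\le K_1$, which are chosen in Lemma~\ref{lem:inv}.

\begin{definition}
A matrix $Q\in\bbH$ is \emph{balanced at level $m$} if
\begin{enumerate}
\item[(B1)] there is $\hat m$ with $|\hat m-1|\le K_1\eta$ and $|\hat mw_i-1|\le K_0\eta$ for all $i\in\Iout$;
\item[(B2)] $\max(\sigma/2,D\delta)\le m\le2$ and $|mw_i-1|\le K_1\eta$ for all $i\in\Iin$.
\end{enumerate}
\end{definition}

The matrices satisfying (B1) form a compact set, since the outliers span $\bbR^D$. The balanced matrices form a closed subset of it. The matrix $I/D$ is balanced at level $\sqrt{1+\sigma^2}$.

\begin{lemma}
\label{lem:inv}
Let $\phi(m)=\theta m/(1+\theta m)$. For suitable absolute constants $K_0$, $K_1$ and $\eta_0$, if $Q$ is balanced at level $m$, then
\begin{equation}
\label{eq:SUV}
\Sout=I+O(\eta),\qquad\theta mU=P_L+O(\eta),\qquad V=O(\eta^2),
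\end{equation}
and $T(Q)$ is balanced at a level $m^+\ge(1-C\eta)\phi(m)$. Moreover, $R=D\,T(Q)$ satisfies
\begin{equation}
\label{eq:res}
Rx_i=x_i+O(\eta)\quad(i\in\Iout),
\qquad
Rx_i=\phi(m)u_i+\sigma v_i+O(\eta m^+)\quad(i\in\Iin).
\end{equation}
\end{lemma}

\begin{proof}
Until $K_0$ and $K_1$ are chosen, the constants $C$ and $O(\cdot)$ do not depend on them. We choose $\eta_0$ last, so that $K_1^2\eta$ is below a small absolute constant. In particular, $K_1^2\eta^2\le\eta$. Block indices $1$ and $2$ refer to $L$ and $L^\perp$.

\textit{Step 1:} \textbf{The blocks of $S$.} Note that $D/N_0=d/(\theta N_1)$. Lemma~\ref{lem:random}(a), applied to the weights $\hat mw_i$ and $mw_i$, gives scalars $b,g>0$ such that
\begin{equation}
\label{eq:bg}
\begin{aligned}
|b-1|&\le CK_1\eta,&\|\Sout-bI\|&\le b\bigl(\tfrac23K_0+C\bigr)\eta,\\
|\theta mg-1|&\le CK_1\eta,&\|U-gP_L\|&\le g\bigl(\tfrac23K_1+C\bigr)\eta.
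\end{aligned}
\end{equation}
By Lemma~\ref{lem:random}(d),
\[
\|V\|\le\frac{C\sigma^2}m\left(\frac{N_1}{N_0}+\frac{D\log N}{N_0}\right)=\frac{C\sigma^2}{\theta m}\left(\frac dD+\frac{d\log N}{N_1}\right).
\]
Using \eqref{eq:size}, \eqref{eq:range} and $\sigma\le2m$ in the first expression, and \eqref{eq:size} in the second, we obtain
\begin{equation}
\label{eq:V}
\|V\|\le C\eta^2\min(1,\sigma^2g).
\end{equation}
By the Cauchy--Schwarz inequality, the inliers contribute at most $\sqrt{\|U\|\|V\|}$ to $\|S_{21}\|$. With $a=b+g$, we conclude that $S\succeq I/2$ and
\begin{equation}
\label{eq:Sblocks}
\begin{gathered}
\|S_{11}/a-I\|\le\bigl(\tfrac23K_1+C\bigr)\eta,\qquad
\|S_{22}/b-I\|\le\bigl(\tfrac23K_0+C\bigr)\eta,\\
\|S_{21}\|\le C\eta\bigl(K_0+\min(\sqrt a,\sigma a)\bigr).
\end{gathered}
\end{equation}

\textit{Step 2:} \textbf{The blocks of $R$.} Let $A'=DA/N_0$, so that $\|A'\|\le\eta$. For some scalar $\gamma$, equation \eqref{eq:lyap} reads
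\begin{equation}
\label{eq:lyap2}
SR+RS=2\gamma I-2A',\qquad\tr R=D.
\end{equation}
Multiplying by $S^{-1}$ and taking traces gives $|\gamma-D/\tr(S^{-1})|\le\eta$. Since
\[
D/4\le\tr(S_{22}^{-1})\le\tr(S^{-1})\le2D,
\]
we have $1/3\le\gamma\le5$.

For positive definite $X$ and $Y$, the solution of $XZ+ZY=W$ is $Z=\int_0^\infty e^{-tX}We^{-tY}dt$. Thus
\begin{equation}
\label{eq:sylv}
\|Z\|\le\frac{\|W\|}{\lambda_{\min}(X)+\lambda_{\min}(Y)}.
\end{equation}
Applied to \eqref{eq:lyap2}, this gives $\|R\|\le C$. The off-diagonal block of \eqref{eq:lyap2} is
\[
S_{22}R_{21}+R_{21}S_{11}=-2A'_{21}-S_{21}R_{11}-R_{22}S_{21}.
\]
Hence \eqref{eq:Sblocks} and \eqref{eq:sylv} imply that
\begin{equation}
\label{eq:R21}
\|R_{21}\|\le\frac{C(\eta+\|S_{21}\|)}a\le CK_0\eta\Bigl(\frac1a+\sigma\Bigr),
\qquad
\|S_{21}\|\|R_{21}\|\le CK_0^2\eta^2\le C\eta.
\end{equation}
The diagonal blocks of \eqref{eq:lyap2} therefore read $S_{jj}R_{jj}+R_{jj}S_{jj}=2\gamma I+O(\eta)$. Applying \eqref{eq:sylv} to $R_{jj}-\gamma S_{jj}^{-1}$ yields
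\begin{equation}
\label{eq:Rdiag}
R_{11}=\gamma S_{11}^{-1}+O(\eta/a),\qquad R_{22}=\gamma S_{22}^{-1}+O(\eta).
\end{equation}
Together with \eqref{eq:Sblocks}, this gives
\begin{equation}
\label{eq:Rblocks}
\Bigl\|\frac a\gamma R_{11}-I\Bigr\|\le\bigl(\tfrac23K_1+C\bigr)\eta,
\qquad
\Bigl\|\frac b\gamma R_{22}-I\Bigr\|\le\bigl(\tfrac23K_0+C\bigr)\eta.
\end{equation}
Since $\tr R=D$ and $|\tr R_{11}|\le Cd\le C\eta^2D$, it also follows that
\begin{equation}
\label{eq:scale}
|\gamma/b-1|\le CK_0\eta.
\end{equation}

\textit{Step 3:} \textbf{The new weights.} Let $x_i$ be an outlier, and recall that $\|P_Lx_i\|\le C\eta$. The component of $Rx_i$ in $L^\perp$ is $R_{22}(I-P_L)x_i+O(\eta)$, whose norm is close to $1$. The component in $L$ has norm at most $CK_0\eta$. By orthogonality it changes $\|Rx_i\|$ by at most $CK_0^2\eta^2\le C\eta$. Therefore
\[
\bigl|(b/\gamma)\|Rx_i\|-1\bigr|\le\bigl(\tfrac23K_0+C\bigr)\eta,
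\]
and in particular $\|Rx_i\|>1/2\ge D\delta$.

For an inlier, let $z_i=(\gamma/a)u_i+(\gamma\sigma/b)v_i$. Its norm $\nu=\gamma(a^{-2}+\sigma^2b^{-2})^{1/2}$ does not depend on $i$, and $\sigma/2\le\nu\le2$ by \eqref{eq:scale}. By \eqref{eq:R21} and \eqref{eq:Rblocks},
\begin{equation}
\label{eq:inres}
\|Rx_i-z_i\|\le\bigl(\tfrac23K_1+C\bigr)\eta\nu+2\|R_{21}\|\le\bigl(\tfrac23K_1+CK_0\bigr)\eta\nu.
\end{equation}

Set $\hat m^+=\gamma/b$ and $m^+=\max(\nu,D\delta)$. Taking a maximum with $D\delta$ preserves relative error bounds, and taking reciprocals changes them by $O(K_1^2\eta^2)$. Thus, for an absolute constant $C_0\ge1$, the weights $w_i^+$ of $T(Q)$ satisfy $|\hat m^+-1|\le C_0K_0\eta$ and
\[
|\hat m^+w_i^+-1|\le\bigl(\tfrac23K_0+C_0\bigr)\eta\quad(i\in\Iout),
\qquad
|m^+w_i^+-1|\le\bigl(\tfrac23K_1+C_0K_0\bigr)\eta\quad(i\in\Iin).
\]
With $K_0=3C_0$ and $K_1=3C_0K_0$, the matrix $T(Q)$ is balanced at level $m^+$.

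The constants $K_0$ and $K_1$ are now absolute. Hence $b$ and $\gamma$ equal $1+O(\eta)$, and $\gamma/a=(1+O(\eta))\phi(m)$. The lower bound on $m^+$ follows from $m^+\ge\gamma/a$. The estimates \eqref{eq:SUV} follow from \eqref{eq:bg} and \eqref{eq:V}. Finally, \eqref{eq:res} follows from the above decomposition of $Rx_i$ for outliers and from \eqref{eq:inres}.
\end{proof}

\subsubsection{Conclusion of Theorem \ref{th:model}}

By Lemma~\ref{lem:inv}, each $Q^t$ is balanced at a level $m_t$, where $m_0=\sqrt{1+\sigma^2}$ and
\begin{equation}
\label{eq:levels}
\theta m_{t+1}\ge\theta'\phi(m_t),\qquad\theta'=(1-C\eta)\theta.
\end{equation}
The iterates are bounded, so by Theorem~\ref{th:iff} they converge to a minimizer $Q^*$. This minimizer is balanced at some level $m_*$.

\textit{Step 1:} \textbf{The vectors $y_i$.} Apply Lemma~\ref{lem:inv} to $Q^*=T(Q^*)$. Both $m_*$ and $m_*^+$ are levels of $Q^*$, so $m_*^+=(1+O(\eta))m_*$ by (B2). Multiplying \eqref{eq:res} by the weights of $Q^*$ gives
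\begin{equation}
\label{eq:y}
y_i=x_i+O(\eta)\quad(i\in\Iout),
\qquad
y_i=\alpha u_i+\beta v_i+O(\eta)\quad(i\in\Iin),
\end{equation}
where $\alpha=\phi(m_*)/m_*\le\min(\theta,1+C\eta)$ and $\beta=\sigma/m_*\le2$.

\textit{Step 2:} \textbf{The cosine at a balanced matrix.} Let $Q$ be balanced at level $m$. Call $(\frac D{N_0}\sum_iw_if_i^2)^{1/2}$ the \emph{size} of a real array $(f_i)$, where missing entries count as zero. Then $\kappa(Q)$ is the largest size of $(\ip{y_i}{Ex_i})$ over all $E\in\bbH_0$ with $\tr(ESE)=1$. Fix such an $E$. The array $(\|Ex_i\|)$ has size $1$, and $\|E\|_F^2\le2$.

By \eqref{eq:SUV}, the array $(\sigma\|Ev_i\|)_{i\in\Iin}$ has size $\tr(EVE)^{1/2}=O(\eta)$. The triangle inequality then gives $\tr(E(\Sout+U)E)\le1+C\eta$. Since $\Sout\succeq(1-C\eta)\theta mU$, it follows that
\begin{equation}
\label{eq:share}
\tr(EUE)\le\frac{1+C\eta}{1+\theta m}.
\end{equation}
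By \eqref{eq:y},
\[
|\ip{y_i}{Ex_i}|\le C\eta\|Ex_i\|+
\begin{cases}
|x_i^TEx_i|,&i\in\Iout,\\
\alpha\|Eu_i\|+2|v_i^TEu_i|+C\sigma\|Ev_i\|,&i\in\Iin.
\end{cases}
\]
The array $(x_i^TEx_i)_{i\in\Iout}$ has size $O(\eta)$ by Lemma~\ref{lem:random}(b). By Lemma~\ref{lem:random}(c) and $\theta mU\succeq P_L/2$, the squared size of $(v_i^TEu_i)_{i\in\Iin}$ is at most
\[
\frac{C\eta^2}{\theta m}\|EP_L\|_F^2\le C\eta^2\tr(EUE)\le C\eta^2.
\]
The array $(\|Eu_i\|)_{i\in\Iin}$ has size $\tr(EUE)^{1/2}$. Combining these estimates with \eqref{eq:share} gives
\begin{equation}
\label{eq:kappa}
\kappa(Q)\le\frac{\min(\theta,1)}{\sqrt{1+\theta m}}+C\eta.
\end{equation}

\textit{Step 3:} \textbf{Proof of (i).} We claim that $1+\theta m_t\ge\theta'$ for all $t$. This holds for $t=0$ because $m_0\ge1$. If it holds for $t$, then \eqref{eq:levels} gives
\[
\theta m_{t+1}\ge\theta'\Bigl(1-\frac1{1+\theta m_t}\Bigr)\ge\theta'-1.
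\]
Thus $1+\theta m_t\ge\max(1,\theta')$, and \eqref{eq:kappa} implies that $\kappa(Q^t)\le q$. The contraction of $e(Q^t)$ now follows from \eqref{eq:cos}.

Let $y_i^0=Q^0x_i/s_i(Q^0)$. Both $Q^0$ and $Q^*$ are balanced, so $\|Q^0x_i\|$ and $\|Q^*x_i\|$ are at most $C/D$. By convexity and the optimality of $Q^*$,
\[
e(Q^0)\le\sum_i\ip{y_i^0-y_i}{(Q^0-Q^*)x_i}\le CN/D.
\]
The bound on the relative error follows from \eqref{eq:growth}, since $\|E\|_{Q^t}^2\ge N_0\|E\|_F^2/2$ and $\|Q^*\|_F^2\ge1/D$.

\textit{Step 4:} \textbf{Proof of (ii).} Here $\beta=0$. If the constant in the definition of $q$ is large enough, \eqref{eq:y} gives $\|y_i\|\le q$ for $i\in\Iin$. By (B2), $s_i(Q^t)\ge m_t/(2D)$ for these $i$. Lemma~\ref{lem:id} therefore implies that
\[
e(Q^t)\ge\frac{1-q}2\sum_{i\in\Iin}\bigl(s_i(Q^t)-\delta\bigr)\ge\frac{(1-q)N_1}2\Bigl(\frac{m_t}{2D}-\delta\Bigr).
\]
Taking reciprocals in \eqref{eq:levels} gives $1/m_{t+1}\le2+1/(\theta'm_t)$. Since $m_0=1$,
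\[
\frac{(\theta')^t}{m_t}\le1+2\sum_{j=1}^t(\theta')^j\le\frac2{1-\theta}.
\]
The last two displays prove (ii).

\textit{Step 5:} \textbf{Proof of (iii).} Write $u_i=x_i$ for the inliers, so that $V=0$ and $U$ is a positive semidefinite matrix supported on $L$. Assume only (B1), and let $a=\lambda_{\min}(S_{11})\ge1/2$. The estimates for $\Sout$ and $S_{22}$ in the proof of Lemma~\ref{lem:inv} are unchanged, and $\|S_{21}\|\le CK_0\eta$. Step 2 of that proof then gives $\|R_{21}\|\le CK_0\eta/a$, \eqref{eq:Rdiag}, the second half of \eqref{eq:Rblocks} and \eqref{eq:scale}. These estimates use $S_{11}$ only through $S_{11}\succeq aI$, and they are all that Step 3 of that proof needs for the outliers.

Hence $T$ preserves (B1), the iterates converge to a minimizer $Q^*$, and $y_i=x_i+O(\eta)$ for $i\in\Iout$. Moreover, $R^*=DQ^*$ satisfies $\|R^*P_L\|\le(1+C\eta)/a$, where $a$ is computed at $Q^*$.

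Let $\bar m=\max(\|R^*P_L\|,D\delta)$. All inlier weights at $Q^*$ are at least $1/\bar m$, so $a\ge1/(\hat\theta\bar m)$ and
\[
\|R^*P_L\|\le(1+C\eta)\hat\theta\bar m.
\]
If $(1+C\eta)\hat\theta\ge1$, then $\hat\theta+C\eta\ge1$ and the claim follows from \eqref{eq:descent}. Otherwise the last display forces $\bar m=D\delta$, and so $\|y_i\|\le(1+C\eta)\hat\theta$ for all inliers. In the notation of Step 2, the inlier entries of $(\ip{y_i}{Ex_i})$ then have size at most $(1+C\eta)\hat\theta$, and the outlier entries have size $O(\eta)$ as before. Thus $\kappa(Q^t)\le\hat\theta+C\eta$, and \eqref{eq:cos} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:cbga}}
\label{sec:proofcor}

For $\mathbf Q=(Q_1,\dots,Q_K)\in\bbH^K$, let $f(\mathbf Q)=\sum_kF_k(Q_k)$. We use the Frobenius inner product and take gradients along $\bbH_0$. Let $\cL$ be the graph Laplacian acting on the blocks, let $\lambda_2>0$ be its smallest nonzero eigenvalue, and let $\Phi(\mathbf Q)=\ip{\mathbf Q}{\cL\mathbf Q}$. The initial point $\mathbf Q^0$ exists because each $F_k$ is coercive. The local optimality conditions are $\nabla F_k(Q_k^n)=-A_k^n$, so \eqref{eq:cbga} becomes
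\begin{equation}
\label{eq:outer}
\nabla f(\mathbf Q^{n+1})=\nabla f(\mathbf Q^n)-\mu\cL\mathbf Q^n.
\end{equation}

\textit{Step 1:} \textbf{A compact set.} Let $\cK$ consist of all $\mathbf Q$ with $\sum_k\nabla F_k(Q_k)=0$ and $\Phi(\mathbf Q)\le\Phi(\mathbf Q^0)$. It is closed and contains $\mathbf Q^0$. On $\cK$, convexity gives
\[
f(\mathbf Q)\le\sum_kF_k(I/D)+\sum_k\ip{\nabla F_k(Q_k)}{Q_k-Q_1}.
\]
The gradients are bounded, and so are the differences $Q_k-Q_1$, because the network is connected. Since $f$ is coercive, $\cK$ is compact.

\textit{Step 2:} \textbf{Growth near $\cK$.} Every $Q'\in\bbH$ minimizes the local problem of node $k$ with $A=-\nabla F_k(Q')$. The corresponding $\kappa(Q)$ is continuous in $(Q,Q')$, and it is less than $1$ by Theorem~\ref{th:step}. By \eqref{eq:growth} and compactness, there is $\rho>0$ such that
\[
f(\mathbf Q+\Delta)-f(\mathbf Q)-\ip{\nabla f(\mathbf Q)}\Delta\ge\rho\|\Delta\|_F^2
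\]
for all $\mathbf Q\in\cK$ and $\Delta\in\bbH_0^K$ with $\|\Delta\|_F\le1$. Choose $\mu_0>0$ so that $\mu_0\|\cL\|\le\rho$ and $\mu_0\|\cL\mathbf Q\|_F<\rho$ on $\cK$.

\textit{Step 3:} \textbf{Induction on the rounds.} Suppose that $\mathbf Q^n\in\cK$. Moving from $\mathbf Q^n$ to $\mathbf Q^n+\Delta$, with $\|\Delta\|_F\le1$, changes the sum of the local objectives of round $n+1$ by at least
\[
\rho\|\Delta\|_F^2+\mu\ip{\cL\mathbf Q^n}\Delta.
\]
This quantity is positive when $\|\Delta\|_F=1$. By convexity, a global minimizer $\mathbf Q^{n+1}=\mathbf Q^n+\Delta$ exists inside the unit ball, and there the quantity is nonpositive. Theorems~\ref{th:step} and~\ref{th:iff} now give the claims about the local problems. Furthermore,
\[
\Phi(\mathbf Q^{n+1})\le\Phi(\mathbf Q^n)+2\ip{\cL\mathbf Q^n}\Delta+\|\cL\|\|\Delta\|_F^2\le\Phi(\mathbf Q^n)-\frac\rho\mu\|\Delta\|_F^2.
\]
The blocks of $\cL\mathbf Q^n$ sum to zero, so \eqref{eq:outer} shows that $\mathbf Q^{n+1}\in\cK$.

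If $\Lambda$ is a Lipschitz constant of $\nabla f$, then \eqref{eq:outer} also gives $\Lambda^2\|\Delta\|_F^2\ge\mu^2\lambda_2\Phi(\mathbf Q^n)$. Hence $\Phi(\mathbf Q^n)$ decays geometrically, and so does $\|\mathbf Q^{n+1}-\mathbf Q^n\|_F^2\le(\mu/\rho)\Phi(\mathbf Q^n)$. The sequence $\mathbf Q^n$ therefore converges $r$-linearly. Its limit has equal blocks $\tilde Q$ with $\sum_k\nabla F_k(\tilde Q)=0$, so $\tilde Q$ minimizes $\sum_kF_k$. This minimizer is unique by Theorem~\ref{th:step} applied to the whole dataset. \qed

\end{document}
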